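\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newcommand{\LL}{\mathcal L}
\newcommand{\Sig}{\Sigma_2^p}

\title{\bf Switching Protection with Node-Dependent Rate Bounds\\
Is $\Sig$-Hard in Heterogeneous Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adaptive susceptible-infected-susceptible model, infected nodes cut their edges and cut edges return at random. Ogura and Preciado gave a spectral condition that is sufficient for a prescribed decay rate, and optimized the cutting rates under it by geometric programming. We prove a limit on every tractable refinement of this approach. Consider heterogeneous models with at most $N$ nodes and integer data at most $N$, in which each cutting rate is confined to its own interval. For a constant $\kappa>0$, it is $\Sig$-complete to distinguish the instances where some choice of cutting rates achieves decay rate $1$ from those where every choice has decay rate at most $\exp(-N^\kappa)$. When all rates are given, the distinction is NP-hard, whereas without cutting it can be made in randomized polynomial time. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, every sufficient condition with efficiently checkable certificates fails to certify any rate above $\exp(-N^\kappa)$ on some networks whose true rate is at least $1$. The hardness results do not cover homogeneous rates, or a cutting interval common to all nodes.
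\end{abstract}

\section{Introduction}

People who fall ill suspend some of their contacts and later resume them. Adaptive network models describe this feedback between an epidemic and the graph that carries it \cite{Gross,Guo}. Ogura and Preciado \cite{OP15} studied such a model, the adaptive susceptible-infected-susceptible (ASIS) model, on an arbitrary graph with heterogeneous rates. They asked for the cheapest adaptation rates under which the infection decays at a prescribed exponential rate.

Their method bounds the infection probabilities by a linear system. Stability of this system is a sufficient condition, and for given rewiring rates and suitable costs the cheapest design that satisfies it solves a geometric program. The method was developed further in \cite{OP16,OP17}, and the simulations in \cite{OP16} show it to be accurate on several random graphs. For static networks, higher-order moment closures give sharper conditions that remain tractable \cite{MPO}. One may therefore hope for a tractable condition that is also necessary, at least roughly, on all adaptive networks.

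The hardness results known to us do not exclude this. Minimizing the spectral radius by removing links is NP-hard \cite{VM}, but there any proposed solution is easy to evaluate. Other results concern network reconstruction \cite{PVM} or the forecasting of outbreak statistics \cite{Ros}. The closest work is that of Bhatnagar, Bogdanov, and Mossel \cite{BBM}, who show that testing convergence from the worst initial state is coNP-hard for Markov chains specified by arbitrary circuits. Such a chain can evaluate a formula in one step, while the ASIS model has four fixed local transitions. The large state space is not by itself an obstacle, since simulation separates fast from very slow decay on static networks. Rigorous work on epidemics with avoidance treats the lack of monotonicity as a central difficulty, and concerns particular graphs such as lattices and stars \cite{CSW,HW}.

This paper shows that the hope fails for heterogeneous models, unless $\mathrm{NP}=\mathrm{coNP}$. Let $N$ bound the number of nodes and the integer rates. For a given model, it is NP-hard to distinguish decay rate at least $1$ from decay rate at most $\exp(-N^\kappa)$, where $\kappa>0$ is a very small constant. If the cutting rates are to be chosen from node-dependent intervals, the same gap problem is complete for $\Sig$, the second level of the polynomial hierarchy. The gap is visible in finite time. In the first case of our reduction, some design ends every outbreak in constant expected time. In the second, every design admits an outbreak that starts on the intact graph and lasts for time $\exp(N^\kappa)$ with probability at least $1/2$.

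The construction adapts three familiar ideas. Truth values are stored by mutual inhibition, as in the genetic toggle switch \cite{GCC}. Reliability comes from bundles of redundant units, following von Neumann \cite{vN}. Clauses are checked through a feature of forest-fire models \cite{DS}: fuel that is seldom ignited accumulates and then burns all at once. Our task is to obtain these effects on an undirected graph from infection and cutting alone.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:network} builds a network from a formula, and Section~\ref{sec:scales} reduces its dynamics to a simpler chain. Sections~\ref{sec:fast} and~\ref{sec:slow} prove extinction and persistence, respectively. The main theorem is in Section~\ref{sec:main}.

\subsection{Mathematical Preliminaries}

We write $P$ for probability, $E$ for expectation, and $s^\pm=\max(\pm s,0)$. A Poisson variable $Y$ of mean $\mu$ satisfies
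\begin{equation}\label{eq:poisson}
P(Y\ge k)\le (e\mu/k)^k\le 2^{-k}\qquad(k\ge 6\mu).
\end{equation}

A \emph{formula} is a conjunction of nonempty clauses, each a disjunction of at most three literals. The negation of a literal $\lambda$ is $\bar\lambda$. Given a formula $F(u,v)$ in two groups of variables, it is $\Sig$-complete \cite{Stock} to decide whether
\begin{equation}\label{eq:qbf}
\text{$F(u,\cdot)$ is unsatisfiable for some assignment of $u$.}
\end{equation}
Distinguishing two disjoint sets of instances is called $\Sig$-complete if two conditions hold. Every language in $\Sig$ has a polynomial-time reduction sending members to the first set and nonmembers to the second, and some language in $\Sig$ contains the first set and avoids the second.

\section{Protection Problem over Adaptive Networks}\label{sec:problem}

We first recall the model of \cite{OP15}.

\begin{definition}
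Let $\mathcal G_0$ be a connected undirected graph with $n$ nodes and $m$ edges. In the \emph{ASIS model}, node $i$ is infected $(x_i=1)$ or healthy $(x_i=0)$, and edge $\{i,j\}$ of $\mathcal G_0$ is open $(a_{ij}=1)$ or closed $(a_{ij}=0)$. A healthy node $i$ becomes infected at rate $\beta_i\sum_j a_{ij}x_j$, and an infected node $i$ recovers at rate $\delta_i$. An open edge closes at rate $\phi_ix_i+\phi_jx_j$, and a closed edge reopens at rate $\psi_{ij}$.
\end{definition}

We realize the process by independent Poisson processes of \emph{marks}. Each node has recovery marks. Each edge has rewiring marks, cutting marks for each endpoint, and transmission marks for each direction. Let $\tau$ be the first time at which no node is infected.

\begin{definition}
An \emph{instance} consists of $\mathcal G_0$, positive integers $\beta_i$, $\delta_i$, $\psi_{ij}$, and integers $\underline\phi_i\le\bar\phi_i$ that, for each $i$, are both positive or both zero. The numbers are written in unary, and the \emph{size} $N$ is the maximum of these numbers and $n$. A \emph{design} is a real vector $\phi$ with $\underline\phi_i\le\phi_i\le\bar\phi_i$.
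\end{definition}

Call a state \emph{live} if some node is infected and every edge with $\phi_i=\phi_j=0$ is open.

\begin{proposition}\label{prop:gamma}
Let $K=(3N^3)^{2N^2}$. For every design there is $\gamma=\gamma(\phi)>0$ such that, for all live initial states $\xi$ and all $t\geq0$,
\begin{equation}\label{eq:gamma}
K^{-1}e^{-\gamma t}\le P_\xi(\tau>t)\le Ke^{-\gamma t}.
\end{equation}
For some $\xi$, the lower bound holds without the factor $K^{-1}$.
\end{proposition}

\begin{proof}
One can pass from any live state to any other by opening all edges, infecting all nodes, closing the required edges, and letting the required nodes recover. This takes at most $2(n+m)\le2N^2$ transitions. The generator restricted to live states is thus irreducible, and has a positive eigenvector $h$ with eigenvalue $-\gamma<0$. Every possible transition has rate at least $1$, and the total rate is at most $3N^3$. The eigenvalue equation therefore gives $h(\xi')\le3N^3h(\xi)$ whenever $\xi\to\xi'$ is possible, so $\max h\le K\min h$. The claims follow from $E_\xi[h(\xi_t);\tau>t]=e^{-\gamma t}h(\xi)$, the last one by taking $\xi$ to maximize $h$.
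\end{proof}

Since $P(\tau>t)$ lies between $\max_iP(x_i(t)=1)$ and $\sum_iP(x_i(t)=1)$, the model has decay rate $\alpha$ in the sense of \cite{OP15} if and only if $\alpha\le\gamma$.

\begin{problem}\label{prob}
Fix $\kappa>0$. Distinguish the \emph{protectable} instances, where some design has $\gamma\ge1$, from the \emph{unprotectable} instances, where every design has $\gamma\le\exp(-N^\kappa)$.
\end{problem}

\begin{remark}
Problem~\ref{prob} asks only about feasibility, so its hardness applies to cost-optimal design for all cost functions. In \cite{OP15}, all nodes share one interval $[\underline\phi,\bar\phi]$. The geometric program given there accepts node-dependent intervals equally well, and our reduction needs them.
\end{remark}

\section{Network Construction}\label{sec:network}

Fix a formula $F(u,v)$ with \emph{decision variables} $u=(u_1,\dots,u_d)$. The \emph{clauses of the network} are those of $F$ together with $d$ additional unit clauses $(\bar u_j)$. Let $M$ be the number of variables plus the number of clauses of $F$ plus $2d+M_0$. Here $M_0$ is an absolute constant, large enough for all inequalities below. Set
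\begin{gather*}
L=M^{120},\quad G=M^2,\quad r=M^{-60},\quad R=M^{-79},\quad
\psi_0=M^{-4},\quad\psi_1=M^{-110},\quad\psi_2=M^{-84},\\
S=M^{3000},\quad \epsilon=S^{-4},\quad Q=S^6,\quad D=Q^2,\quad
q_0=Q^6,\quad q_{l}=q_{l-1}^6\ \ (1\le l\le4).
\end{gather*}
We have not tried to optimize the exponents. The rates become integers after a change of time unit in Section~\ref{sec:main}.

The main nodes are \emph{agents}, grouped in \emph{pools} of size $L$. There is a supply pool $X$, and each literal $\lambda$ has two pools $A_\lambda$ and $B_\lambda$. The \emph{source} of $X$ and of $A_\lambda$ is $X$, and the source of $B_\lambda$ is $A_\lambda$. A \emph{channel into} a pool $Z$ is a pair $(w,z)$ of distinct agents, with $z\in Z$ and $w$ in the source of $Z$. The full list of nodes is as follows.

\begin{center}
\begin{tabular}{cllcc}
\hline
layer & type & number & $\beta$ & $\phi$\\
\hline
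0 & agent & $L$ per pool & $q_0$ & $0$\\
0 & starter & one & $q_0$ & $0$\\
1 & sensor & one per literal & $R/L$ & $q_1$\\
1 & selector & one per decision variable & $R/L$ & in $[q_1,q_1^5]$\\
1 & clause node & one per clause of the network & $q_1^4$ & $q_1$\\
2 & literal head of $z$ & one per agent $z\notin X$ & $r/L$ & $q_2$\\
2 & supply head of $z$ & one per hub and agent $z\in X$ & $q_1^2$ & $q_2$\\
3 & amplifier of $z$ & $Q^3$ per agent $z$ & $q_2^2$ & $q_3$\\
4 & channel node & one per channel & $G/L$ & $q_4$\\
4 & relay of $z$ & one per agent $z\in X$ & $G$ & $q_4$\\
\hline
\end{tabular}
\end{center}

A \emph{hub} is a selector or a clause node, so there are at most $M$ hubs. Nodes outside layer $0$ are \emph{auxiliary}. The recovery rate is $1$ for agents, $M^{-7}$ for the starter, and $D$ for auxiliary nodes. Only the cutting rates of the selectors are left to the designer. A selector is \emph{low} if its cutting rate is at most $q_1^3$, and \emph{high} otherwise.

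The edges are undirected. We list them with arrows that show the intended direction of spread.
\begin{enumerate}
\item Each agent of $B_\lambda$ $\to$ the sensor of $\lambda$, the selector of $\lambda$ if $\lambda$ is a decision variable, and the literal head of each agent of $A_{\bar\lambda}\cup B_{\bar\lambda}$.
\item The sensor of $\lambda$ $\to$ each clause node whose clause contains $\lambda$. The selector of $u_j$ $\to$ the node of the additional clause $(\bar u_j)$.
\item Each hub $\to$ each of its $L$ supply heads. These edges are the \emph{links} of the hub.
\item Each head of $z$ $\to$ each amplifier of $z$ $\to$ the node of each channel $(w,z)$.
\item For each channel $(w,z)$: $w$ $\to$ its channel node $\to$ $z$. The first edge is the \emph{gate}, and the channel is called open when its gate is open.
\item For each $z\in X$: the starter $\to$ the relay of $z$ $\to$ $z$.
\end{enumerate}
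Gates and links are \emph{slow} edges. The rewiring rate is $\psi_0$ for gates of channels into $X$, $\psi_1$ for other gates, and $\psi_2$ for links. All other edges are \emph{fast}. A fast edge pointing into layer $l\ge1$ has rewiring rate $q_{l-1}$, and one pointing to an agent has rate $q_4$. The graph is connected and has at most $Q^4$ nodes and edges in total. Fewer than $S$ of its nodes are not amplifiers, and fewer than $S$ of its edges are slow.

The network is meant to work as follows. An infected head closes all channels to its agent at once, while infecting that agent only once. Since gates reopen slowly, the net effect is inhibition, and so $B_\lambda$ and $B_{\bar\lambda}$ cannot both stay heavily infected. The node of a satisfied clause is infected often, which keeps almost all its links closed. The links of a violated clause have time to reopen. Its next infection then closes every channel into the supply, and the epidemic collapses.

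\section{Time-Scale Analysis}\label{sec:scales}

Fix any design. A state is \emph{quiet} if all auxiliary nodes are healthy and all fast edges are open. A \emph{slow transition} is a recovery in layer $0$, a transmission from layer $0$, or the reopening of a slow edge. Slow transitions have total rate at most $M^{300}$ in every state, and only they can occur in a quiet state. A \emph{leak} is a transmission from an auxiliary node against an arrow, or from a high selector along a link. An \emph{interruption} is a slow transition or a leak.

\begin{proposition}\label{prop:settle}
From any state, with probability at least $1-2S/Q$, a quiet state is reached within time $1/Q$ and without interruption.
\end{proposition}

\begin{proof}
A slow transition occurs in $[0,1/Q]$ with probability at most $S/Q$. An edge $\{i,j\}$ is cut at most once more than it reopens, so $\phi_iE\int_0^{1/Q}x_ia_{ij}\,dt\le1+\psi_{ij}/Q$. For auxiliary $i$, this gives
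\begin{equation}\label{eq:leak}
P(\text{$i$ infects $j$ during }[0,1/Q])\le\beta_j(1+\psi_{ij}/Q)/\phi_i .
\end{equation}
If $j\to i$ and $i$ is in layer $l\geq1$, then $\beta_j\le q_{l-1}^4$, $\psi_{ij}\le q_{l-1}$, and $\phi_i\ge q_{l-1}^6$. The bound is then at most $2Q^{-6}$. For a link of a high selector $i$, it is at most $2/q_1$. Hence leaks have total probability at most $4Q^{-2}$.

Divide $[0,1/Q]$ into six equal parts. Except with probability $6Q^4e^{-Q/6}$, each part contains a recovery mark of every auxiliary node and a rewiring mark of every fast edge. Without interruptions, the sensors and selectors are then healthy from the end of the first part onward. The clause nodes and layers $2$, $3$, and $4$ follow in the next four parts. In the last part no edge is cut and all fast edges open.
\end{proof}

We call a slow transition from a quiet state an \emph{event}, and the evolution from it to the next quiet state its \emph{excursion}. A node \emph{fires} if the event infects it. Let $\ell_Z$ be the infected fraction of pool $Z$, and let $x_*$ be the state of the starter. To \emph{wipe} an agent $z$ is to make it infected and close all channels $(w,z)$. A hub \emph{discharges} when the agents to whose heads it has open links are wiped, and all its links close.

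The events and their intended outcomes are listed below. In an intended outcome, nothing else changes.
\begin{itemize}
\item[(a)] A node of layer $0$ recovers or a slow edge reopens, at its own rate.
\item[(b)] The node of channel $(w,z)$ fires at rate $(G/L)(ax_w+x_z)$, where $a$ is the state of the gate. Then $z$ is infected and the channel is closed.
\item[(c)] The relay of $z$ fires at rate $G(x_*+x_z)$. Then $z$ is infected.
\item[(d)] The head of $z\in A_\lambda\cup B_\lambda$ fires at rate $r\ell_{B_{\bar\lambda}}$. Then $z$ is wiped.
\item[(e)] The sensor of $\lambda$ fires at rate $R\ell_{B_\lambda}$. Then the nodes of all clauses containing $\lambda$ discharge.
\item[(f)] The selector of $u_j$, with cutting rate $\phi$, fires at rate $R\ell_{B_{u_j}}$. Then its links close, and some of the agents to whose heads it had open links are wiped: all of them if $\phi=q_1$, and none if it is high. In addition, the clause node $(\bar u_j)$ may discharge. It does so if the selector is low, and does not if $\phi=q_1^5$.
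\end{itemize}
Events (e) and (f) have total rate at most $3MR$. An excursion is \emph{clean} if it has no further interruption, lasts at most $1/Q$, and ends with an intended outcome.

\begin{proposition}\label{prop:clean}
Given any quiet state and any event, the excursion is clean with probability at least $1-\epsilon$.
\end{proposition}

\begin{proof}
Case (a) is immediate. In the other cases, run the process after the event with all interruptions suppressed. By Proposition~\ref{prop:settle}, except with probability $2S/Q$, it agrees with the true excursion and ends by time $1/Q$.

In the suppressed process, infection follows arrows, never crosses an initially closed slow edge, and stops at agents. A slow edge closes only if an auxiliary endpoint is infected. Thus the only possible unintended transmission is from a selector with $\phi=q_1^5$ to its clause node. By \eqref{eq:leak}, this occurs by time $1/Q$ with probability at most $2q_0/q_1$. We now bound the probability that an intended change is missed.

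(i) Once an auxiliary node is infected, a given slow edge at it receives one of its cutting marks before it recovers, except with probability $D/q_1$.

(ii) Let $i\to j$ be initially open, with $i$ auxiliary. When $i$ is first infected, either the edge is still open or $j$ has been infected already. Comparing the next transmission, cutting, and recovery marks, the probability that $i$ is infected and $j$ never is does not exceed $(\phi_i+D)/\beta_j$. This is at most $2/q_1$ for edges from a sensor or a low selector to a clause node, for links of a hub with $\phi=q_1$, and for edges from a head to an amplifier.

(iii) Let $i\to j$ satisfy $\psi_{ij}=\phi_i=q$, as is the case when $i$ is in layer $3$ or $4$. Start with $i$ infected and the edge open, and ignore cuts by $j$. The probability $p$ that a transmission mark finds the edge open before $i$ recovers satisfies
\[
p=\frac{\beta_j}{\beta_j+q+D}+\frac{q}{\beta_j+q+D}\cdot\frac{q}{q+D}\,p,
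\qquad\text{so}\qquad p\ge\frac{\beta_j}{\beta_j+2D}.
\]
In particular, an infected node of layer $4$ leaves its agent healthy with probability at most $2D/q_0$.

(iv) The first infection times of the amplifiers are independent of their recovery marks and of the marks on the edges from amplifiers to channel nodes. Condition on these times, and suppose they are finite for all amplifiers of $z$. A channel node that is never infected cuts no edge. For the node of $(w,z)$ to stay healthy, all $Q^3$ independent trials of type (iii) must therefore fail. This has probability at most $\exp(-QG/(3L))$.

Summed over all nodes and edges, these failures and the unintended transmission have probability at most $S/Q$. In their absence, every infected head wipes its agent and the outcome is as listed. Finally, $3S/Q\le\epsilon$.
\end{proof}

Deleting the time spent in excursions gives a Markov chain on quiet states, the \emph{skeleton}. The \emph{reduced chain} has the same events at the same rates, but each excursion is conditioned to be clean. It obeys (a)--(f) exactly. The expected number of events up to time $S$ is at most $S^2$. We can thus couple the two chains so that
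\begin{equation}\label{eq:couple}
P(\text{they agree on $[0,S]$ and all excursions in $[0,S]$ are clean})\ge1-S^{-2}.
\end{equation}

Let $o_Z$ and $c_Z$ be the numbers of open and closed channels into $Z$, divided by $L^2$. Let $\LL$ be the generator of the reduced chain. From (a), (b), and (d), for $Z\in\{A_\lambda,B_\lambda\}$,
\begin{equation}\label{eq:drift}
\LL o_Z\le\psi_1-r\,\ell_{B_{\bar\lambda}}\,o_Z,\qquad
\LL\ell_Z\le G\,o_Z+r-\ell_Z .
\end{equation}

\section{Protectable Case}\label{sec:fast}

In this section, $u$ is an assignment for which $F(u,\cdot)$ is unsatisfiable. We give the selector of $u_j$ the cutting rate $q_1$ if $u_j$ is true, and $q_1^5$ if it is false.

\begin{theorem}\label{thm:fast}
Under this design, $P(\tau\le2S)\ge3/4$ from every state.
\end{theorem}

\begin{proof}
Call the following hubs \emph{armed}: the clause nodes of $F$, the clause nodes $(\bar u_j)$ with $u_j$ false, and the selectors of the true $u_j$. To such a selector we attach the clause $(u_j)$. The clauses of the armed hubs cannot all be satisfied. In the reduced chain, an armed hub discharges exactly at certain events (e) or (f), one for each literal $\lambda$ of its clause, of rate $R\ell_{B_\lambda}$. Its links close at no other time. We first study the reduced chain, in three steps.

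\emph{Step 1. Let $H=M^{85}$. From any state, with probability at least $1/2$, at time $H$ the starter is healthy and some armed hub has all its links open.}

Let $J_\lambda(t)=\int_0^t\ell_{B_\lambda}\,ds$. Fix $\lambda$, and abbreviate $\ell=\ell_{B_\lambda}$, $\bar\ell=\ell_{B_{\bar\lambda}}$, and $\bar o=o_{B_{\bar\lambda}}$. Integrating the first inequality in \eqref{eq:drift} gives $r\int_0^HE[\ell\bar o]\,dt\le1+\psi_1H\le2$. For $t\le H$, \eqref{eq:drift} also gives
\[
\frac{d}{dt}E[\bar oJ_\lambda]\le\psi_1H+E[\ell\bar o],\qquad
\frac{d}{dt}E[\bar\ell J_\lambda]\le G\,E[\bar oJ_\lambda]+rH+1-E[\bar\ell J_\lambda].
\]
Hence $E[\bar oJ_\lambda]\le\psi_1H^2+2/r=3M^{60}$, and then $E[\bar\ell J_\lambda]\le4M^{62}$. The same holds with $\lambda$ and $\bar\lambda$ exchanged, so
\[
E[J_\lambda(H)J_{\bar\lambda}(H)]=\int_0^HE[\bar\ell J_\lambda+\ell J_{\bar\lambda}]\,dt\le8M^{147}.
\]
Call $\lambda$ \emph{heavy} if $J_\lambda(H)>M^{76}$. By Markov's inequality, except with probability $8M^{-4}$, no two complementary literals are heavy. The heavy literals are then all true under some assignment, so the clause of some armed hub contains none of them.

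The expected number of events (e) and (f) that occur while their literal has $J_\lambda\le M^{76}$ is at most $3MR\cdot M^{76}=3M^{-2}$. If there is none, that hub does not discharge in $[0,H]$. Finally, except with probability $(ML+1)e^{-M}$, every link has a rewiring mark in $[0,H]$ and the starter has a recovery mark. The starter is never reinfected in the reduced chain, so Step~1 follows.

\emph{Step 2. Suppose that an armed hub has all its links open and some $w\in X$ is infected. With probability at least $M^{-2500}$, within time $5$ the chain reaches a state with all channels into $X$ closed.}

Choose a literal $\lambda$ of the hub's clause, $z\in A_\lambda$, and $z'\in B_\lambda$. The following events suffice: $(w,z)$ reopens if it is closed, its node fires, $(z,z')$ reopens if it is closed, its node fires, and the hub discharges. Each has rate at least $R/L=M^{-199}$ when its turn comes, and the total rate is at most $M^{300}$. So each is the next event, and occurs within one time unit, with probability at least $M^{-500}$.

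\emph{Step 3. Suppose that the starter is healthy, and that $\ell_X=0$ or all channels into $X$ are closed. Then the infection ends within time $M$ with probability at least $1/2$.}

Let $\zeta$ be the first time at which an event (e) or (f) occurs, or at which more than $L/(2G)$ channels from a single agent into $X$ have reopened. For one agent, the number of such reopenings by time $M$ is dominated by a Poisson variable of mean $LM^{-3}$. By \eqref{eq:poisson},
\[
P(\zeta\le M)\le3M^2R+L\,2^{-L/(2G)}\le1/4 .
\]
Before $\zeta$, the events (a)--(d) give $\ell_X$, $\ell_{A_\lambda}$, and $\ell_{B_\lambda}$ drifts of at most
\[
-\ell_X/2,\qquad G\ell_X+r\ell_{B_{\bar\lambda}}-\ell_{A_\lambda},\qquad
G\ell_{A_\lambda}+r\ell_{B_{\bar\lambda}}-\ell_{B_\lambda},
\]
respectively. Therefore $V=M^7\ell_X+\sum_\lambda(M^3\ell_{A_\lambda}+\ell_{B_\lambda})$ has drift at most $-V/3$, and $E[V(M);\zeta>M]\le2M^7e^{-M/3}$. Since $V\ge1/L$ until extinction, Step~3 follows.

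Together, the steps show that from any state the reduced chain dies out within time $2H$ with probability at least $M^{-2500}/4$. By repetition, it dies out by time $S$ with probability at least $7/8$.

For the ASIS model, we apply Proposition~\ref{prop:settle} once and then \eqref{eq:couple}. Except with probability $S^2/Q$, there are fewer than $Q$ events up to skeleton time $S$. The initial settling and the clean excursions then take at most one time unit in total. Hence $P(\tau\le S+1)\ge3/4$.
\end{proof}

\section{Unprotectable Case}\label{sec:slow}

We now assume that \eqref{eq:qbf} fails, and fix an arbitrary design. Declare $u_j$ true if and only if its selector is low, and choose $v$ so that $F(u,v)$ holds. Call $X$ and the pools of true literals \emph{active}, and the other pools \emph{dormant}.

For $w$ in the source of a dormant pool $Z$, let $o_{wZ}$ be the open fraction of the $L$ channels from $w$ into $Z$. Let $f_C$ be the open fraction of the links of hub $C$. We monitor the functions $y$ in the first column of the following table. There are fewer than $S$ of them. A quiet state is \emph{safe} if all of them are less than $1$.

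\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\hline
$y$ & defined for & bound on $U$ & bound on $W$\\
\hline
$2(1-\ell_Z)$ & $Z$ active & $2$ & $G/8$\\
$16c_X$ & & $16(2G/L+3MR)$ & $\psi_0/2$\\
$16c_Z$ & $Z\ne X$ active & $16(2G/L+rM^{-55})$ & $\psi_1/2$\\
$M^{45}o_{wZ}$ & $Z$ dormant, $w$ in its source & $M^{45}\psi_1$ & $r/4$\\
$M^{40}\ell_{A_\lambda}$ & $\lambda$ false & $M^{40}(GM^{-45}+r)$ & $1/2$\\
$M^{55}\ell_{B_\lambda}$ & $\lambda$ false & $M^{55}(GM^{-85}+r)$ & $1/2$\\
$M^3f_C$ & $C$ a clause node or a low selector & $M^3\psi_2$ & $R/(2M)$\\
\hline
\end{tabular}
\end{center}

The last two columns are explained in the next proof. Over an exponentially long time many excursions are not clean, so that proof works with the skeleton itself.

\begin{proposition}\label{prop:persist}
Start the skeleton in a state where every $y\le1/2$. Then it remains safe up to time $e^{M/3}$ with probability at least $7/8$.
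\end{proposition}

\begin{proof}
Fix a monitored function $y$ and a safe state, and let $\Delta$ be the change of $y$ over an excursion.

\emph{Size of the jumps.} Let $k$ count the interruptions in the excursion, including the initial event. Proposition~\ref{prop:settle} and the strong Markov property give $P(k>j)\le\epsilon^j$. Let the \emph{cell} of an agent $z$ consist of $z$, its heads, amplifiers, and relay, the links at its heads, and the nodes and gates of the channels $(w,z)$. Apart from interruptions, infection enters a cell only along a link of a clause node or a low selector. So the state of $z$ or of a channel $(w,z)$ can change only if an interruption changes an element of the cell, or if the cell contains such a link that was initially open. By safety, there are at most $LM^{-2}$ such links.

Thus at most $k$ agents outside $X$ and $k+LM^{-2}$ agents in $X$ are affected, and at most $k$ links open. One affected agent changes $\ell_Z$, $c_Z$, or $o_{wZ}$ by at most $1/L$. In every row of the table, it follows that
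\begin{equation}\label{eq:jump}
M\Delta\le k .
\end{equation}
In particular $M\Delta\le1$ for a clean excursion, and
\begin{equation}\label{eq:dirty}
E[e^{M\Delta};\text{ not clean}]\le e\epsilon+\sum_{j\ge2}e^j\epsilon^{j-1}\le20\epsilon .
\end{equation}

\emph{Drift of the reduced chain.} Let $U$ and $W$ be the sums over events of the rate times $E[\Delta^+]$ and $E[\min(\Delta^-,1/M)]$, respectively, in the reduced chain. In a safe state with $y\ge1/2$, the table bounds $U$ from above and $W$ from below, for the following reasons. The truncation at $1/M$ matters only in the last row.
\begin{itemize}
\item Row 1. Only recoveries increase $y$. The source of $Z$ is active, so more than half of it is infected, while at least a quarter of $Z$ is healthy. At least $(1/8-1/16)L^2$ open channels thus lead from an infected agent to a healthy one. Each fires at rate $G/L$ and lowers $y$ by $2/L$.
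\item Rows 2 and 3. Each channel node fires at rate at most $2G/L$. An agent of $X$ is wiped at rate at most $3MR$. Any other active agent is wiped at rate at most $rM^{-55}$, since the opposite literal is false. Reopenings give $W$.
\item Row 4. Only reopenings increase $y$. Each agent of $Z$ is wiped at rate at least $r/2$, since the opposite literal is true.
\item Rows 5 and 6. Each agent of the source has at most $LM^{-45}$ open channels into the pool. In row 6, at most $LM^{-40}$ agents of the source are infected. Wipes occur at rate at most $r$ per agent. Recoveries give $W$.
\item Row 7. Only reopenings increase $y$, and all links of $C$ close together at rate at least $R/2$. For a clause with a true literal, this is caused by the sensor of that literal. The remaining hubs are the selector of a true $u_j$ and the node $(\bar u_j)$. For both, it is caused by the firing of that selector, which is low.
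\end{itemize}
Substituting the parameters shows that $W\ge8U$ and $W\ge1/S$ in every row.

\emph{Exit time.} We use $e^s-1\le2s$ on $[0,1]$, and $1-e^{-s}\ge\min(s,1)/2$ for $s\geq0$. By \eqref{eq:jump} and \eqref{eq:dirty}, in a safe state with $y\ge1/2$ the generator $\LL'$ of the skeleton satisfies
\[
\LL'e^{My}\le e^{My}\bigl(M(2U-W/2)+20S\epsilon\bigr)\le0 .
\]
In a safe state with $y<1/2$, the same two estimates give $\LL'e^{My}\le2Se^{M/2}$. The sum $\sum_ye^{My}$ is initially at most $Se^{M/2}$, and it is at least $e^M$ in an unsafe state. By Dynkin's formula, stopped at the first unsafe state, safety fails by time $t$ with probability at most $(S+2S^2t)e^{-M/2}$. For $t=e^{M/3}$, this is less than $1/8$.
\end{proof}

It remains to reach such a state from the intact graph, which is the purpose of the starter.

\begin{theorem}\label{thm:slow}
If \eqref{eq:qbf} fails, then for every design there is an initial state with all edges open from which $P(\tau>e^{M/3})\ge1/2$.
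\end{theorem}

\begin{proof}
Infect the starter, all active agents, all supply heads, and the nodes of all channels into dormant pools. By Proposition~\ref{prop:settle} and item (i) in the proof of Proposition~\ref{prop:clean}, the first quiet state has the following properties with probability at least $1-\epsilon$. The starter and all active agents are infected. All links and all channels into dormant pools are closed. All channels into active pools other than $X$ are open.

Run the reduced chain from such a state up to time $t_0=M^5$. Then $E[f_C]\le\psi_2t_0$ throughout. For dormant $Z$ we have $E[o_Z]\le\psi_1t_0$, so \eqref{eq:drift} gives
\[
E[\ell_Z(t_0)]\le e^{-t_0}+G\psi_1t_0+r\le2M^{-60}.
\]
For active $Z\ne X$ we have $E[c_Z]\le(2G/L+r)t_0\le2M^{-55}$ throughout. From $\LL c_X\le2G/L+3MR-\psi_0c_X$ we get $E[c_X(t_0)]\le4M^{-74}$.

Write $h_Z=1-\ell_Z$. The relays give the first inequality below. The second holds for $Z\neq X$ with source $Z'$, because at least $(h_Z-h_{Z'}-c_Z)L^2$ open channels lead from infected agents of $Z'$ to healthy agents of $Z$:
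\[
\LL h_X\le1+G(1-x_*)-Gh_X,\qquad \LL h_Z\le1+G(h_{Z'}+c_Z)-Gh_Z .
\]
On $[0,t_0]$ we have $E[1-x_*]\le M^{-2}$. For true $\lambda$, we obtain in turn $E[h_X]\le2M^{-2}$, $E[h_{A_\lambda}]\le4M^{-2}$, and $E[h_{B_\lambda}]\le6M^{-2}$.

Thus each of the at most $8M$ functions outside row 4 has $E[y(t_0)]\le12M^{-2}$, and Markov's inequality applies. In row 4, $Lo_{wZ}(t_0)$ is dominated by a Poisson variable of mean $M^{15}$, while $y>1/2$ requires it to exceed $M^{75}/2$, so \eqref{eq:poisson} applies. Altogether, every $y(t_0)\le1/2$ with probability $1-O(1/M)$. By \eqref{eq:couple}, the same holds for the skeleton. Proposition~\ref{prop:persist} completes the proof, since real time is at least skeleton time and a safe state has infected agents.
\end{proof}

\section{Complexity Results}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa>0$ for which Problem~\ref{prob}, with heterogeneous rates and node-dependent bounds, is $\Sig$-complete. Moreover, the instance that the reduction produces from $F(u,v)$ has the following properties.
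\begin{enumerate}
\item If \eqref{eq:qbf} holds, some design satisfies $P(\tau>t)\le e^{1-t}$ for all $t\ge0$ and all initial states.
\item Otherwise, for every design, some initial state with all edges open satisfies $P(\tau>\exp(N^\kappa))\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Hardness.} Multiply all rates and bounds of Section~\ref{sec:network} by $2S$. They become integers, and we obtain in polynomial time an instance of size $N\le M^{C_0}$, where $C_0$ is an absolute constant. Let $\kappa=1/(2C_0)$, so that $N^\kappa\le M/4$.

If \eqref{eq:qbf} holds, Theorem~\ref{thm:fast} and the Markov property give $P(\tau>t)\le4^{-\lfloor t\rfloor}\le e^{1-t}$. Hence $\gamma\ge1$ by \eqref{eq:gamma}. Otherwise, for every design, Theorem~\ref{thm:slow} gives survival up to time $e^{M/3}/(2S)\ge e^{M/4}$ with probability at least $1/2$. Then \eqref{eq:gamma} yields
\[
\gamma\le2S\log(2K)\,e^{-M/3}\le e^{-M/4}\le\exp(-N^\kappa).
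\]

\emph{Membership.} We let the initial state serve as a witness, as in \cite{BBM}, and remove the randomness by Lautemann's translation argument \cite{Laut}. Finitely many instances can be handled by a table, so we may assume that $N$ is large. Let $t=\lceil\log(20K)\rceil$, which is polynomial in $N$. A \emph{grid design} is one whose entries are multiples of $1/(20N^2t)$.

If $\gamma(\phi)\ge1$, then $P_\xi(\tau>t)\le0.05$ for all live $\xi$. Rounding $\phi$ to a grid design changes the rates of the cutting marks by at most $1/(20t)$ in total. The rounded design therefore has $P_\xi(\tau>t)\le0.1$ for all live $\xi$. In an unprotectable instance, by contrast, Proposition~\ref{prop:gamma} gives for every design a live $\xi$ with $P_\xi(\tau>t)\ge e^{-\gamma t}\ge0.9$.

Repeated simulation up to time $t$ and a majority vote give a polynomial-time test $T(\phi,\xi,\omega)$, using a random string $\omega\in\{0,1\}^b$. It accepts when $P_\xi(\tau>t)\le0.1$ and rejects when $P_\xi(\tau>t)\ge0.9$, with error less than $\min(2^{-n-m}/3,\,1/b)$. Let $\Omega_\phi$ be the set of $\omega$ for which $T$ accepts all live $\xi$.

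In a protectable instance, $\Omega_\phi$ has density at least $2/3$ for some grid design. Then $b$ random translates of $\Omega_\phi$ fail to cover $\{0,1\}^b$ with probability at most $(2/3)^b<1$. In an unprotectable instance, the density is always less than $1/b$, so no $b$ translates cover. The two cases are thus separated by the $\Sig$ sentence
\[
\exists\,\phi,\omega_1,\dots,\omega_b\ \ \forall\,\omega,\xi_1,\dots,\xi_b:\quad
T(\phi,\xi_j,\omega\oplus\omega_j)\text{ accepts for some }j\le b,
\]
where $\phi$ ranges over grid designs and the $\xi_j$ over live states.
\end{proof}

Consequently, unless $\Sig=\mathrm{P}^{\mathrm{NP}}$, Problem~\ref{prob} cannot be solved in polynomial time even with free calls to a mixed-integer linear programming solver. We turn finally to stability conditions. Call an instance \emph{fixed} if $\underline\phi_i=\bar\phi_i$ for all $i$. A fixed instance is a heterogeneous ASIS model exactly as defined in \cite{OP15}, with integer rates.

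\begin{corollary}\label{cor}
Let $\kappa$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For fixed instances, it is NP-hard to distinguish $\gamma\le\exp(-N^\kappa)$ from $\gamma\ge1$.
\item Let $\mathcal C\in\mathrm{NP}$ be a set of fixed instances, all with $\gamma>\exp(-N^\kappa)$. Unless $\mathrm{NP}=\mathrm{coNP}$, infinitely many fixed instances with $\gamma\ge1$ lie outside $\mathcal C$.
\item If all cutting rates are zero, the distinction in the first item can be made in randomized polynomial time with bounded error.
\end{enumerate}
\end{corollary}

\begin{proof}
A formula without decision variables produces a fixed instance, which is protectable if the formula is unsatisfiable and unprotectable otherwise. This proves the first item. If $\mathcal C$ missed only finitely many instances with $\gamma\ge1$, we could add them to it. The same map would then reduce unsatisfiability to a set in NP, which proves the second item.

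Without cutting, the model is the static SIS process. Under common marks, a larger infected set remains larger, so $P_\xi(\tau>t)$ is maximal when all nodes are infected. It suffices to run the test $T$ from that state.
\end{proof}

\begin{remark}
In the second item, $\mathcal C$ can be the set of models for which some sufficient condition certifies a rate above $\exp(-N^\kappa)$. The only requirement is that certificates have polynomial length and can be checked in polynomial time. This covers the vector inequalities used in \cite{OP15,OP16}, linear moment closures of any fixed order, and semidefinite conditions with rational certificates of polynomial length.
\end{remark}

\section{Conclusion}

We have shown that choosing cutting rates from node-dependent intervals in a heterogeneous ASIS model is $\Sig$-complete in its gap form, where a constant decay rate must be separated from a stretched-exponentially small one. Checking a single design is already hard, although it is easy when no edge is ever cut. Unless $\mathrm{NP}=\mathrm{coNP}$, every efficiently checkable improvement of the condition in \cite{OP15} therefore remains conservative by a factor of $\exp(N^\kappa)$ on some networks.

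These are worst-case statements. Our networks are very large, their rates span many time scales, and the results do not conflict with the accuracy of the spectral condition on the graphs simulated in \cite{OP16}. We do not know whether hardness persists for homogeneous rates, or when all nodes share one cutting interval.

\end{document}
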